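# SUPER-LINEAR CONVERGENCE TO STABLE SOLUTIONS OF PERFECT PLASTICITY BY A MODIFIED SLANT NEWTON METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one time step of three-dimensional von Mises elastoplasticity with a modulus of hardening $H\ge0$. For $H>0$, Gruber and Valdman proved the local super-linear convergence of a slant Newton method after discretization in space. Their estimates degenerate as $H\to0$. We prove global super-linear convergence of a modified method in the spatially continuous case, including perfect plasticity, $H=0$. The rate does not depend on $H$, provided that the solution is stable: its plastic increment obeys a known bound, and the elastoplastic tangent at the solution is elliptic. For $H=0$, this ellipticity holds if the stress is continuous and its deviator is not a pure shear at any yielding point. Nothing is assumed about the iterates or the elastoplastic interface. For fixed $H>0$, stability need not be assumed, but the constants then depend on $H$. A step consists of two global linear problems and of elastic corrections on sets whose total volume tends to zero. On shape regular meshes, the same rate holds independently of the mesh size, down to the discretization error. The domain is Lipschitz, and the Dirichlet boundary satisfies a mild thickness condition.

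**Key words.** perfect plasticity, semismooth methods, slanting functions, norm gap, Korn's inequality, mesh independence

**AMS subject classifications.** 74C05, 65J15, 49M15, 65N30

## 1. Introduction

An implicit time step of small strain elastoplasticity leads to the minimization of a convex functional of the displacement [2, 7, 13]. Its derivative is Lipschitz continuous, but has a kink at the yield surface. Gruber and Valdman [13] applied a Newton method based on the slanting functions of Chen, Nashed and Qi [8]. For $H>0$, they proved local super-linear convergence in finite element spaces [13, Theorem 4.14]. They stated the continuous counterpart under an integrability hypothesis on the trial stresses [13, Theorem 4.11]. Their ellipticity constant is of order $H^2$, and perfect plasticity is excluded in [13, Remark 4.10].

The discrete theory has since been extended to many material laws [25], to damped iterations [29], and to $hp$ elements with a quadratic rate [4]. Discrete perfect plasticity is treated in [32]. In function spaces, the kink is slantly differentiable only with a gap between the norms [15, 31]. Hintermüller and Rösel [16, 17] therefore apply semismooth Newton methods to regularized problems, with and without hardening. The globalization in [3] needs semismoothness in the underlying Hilbert space for its super-linear rate. For related variational problems, Bartels and Kaltenbach [5] leave super-linear convergence in the continuous case open. We know of no super-linear convergence result for the unregularized, continuous problem with $H=0$.

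Three obstacles arise for $H=0$. The first is the norm gap. The second is that the energy density is not strictly convex and grows only linearly in the deviator. The third is that the Newton operator may lose its ellipticity at iterates which are arbitrarily close to the solution in $H^1$.

Our main result, Theorem 4.9, overcomes these obstacles under a hypothesis on the solution $u$ alone, which we call stability (Definition 3.1). From every initial value, the iterates of Algorithm 4.1 converge Q-super-linearly in the energy norm, and

$$\|v^N-u\|_\varepsilon\le\Big(\frac{CL}{N}\Big)^{\beta N}\|v^0-u\|_\varepsilon\qquad\forall\,N\ge1. \tag{1.1}$$

Here $L$ is logarithmic in the initial error. The constants $C,\beta>0$ depend on the geometry, the Lamé constants and the stability constants, but not otherwise on $H\ge0$ or the data. The theorem is complemented as follows.

(i) For $H=0$, a solution with a bounded plastic increment and a continuous stress is stable if the stress deviator is invertible at all yielding points (Corollary 3.4). This condition on the deviator cannot be dropped (Remark 3.5).

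(ii) Stability of the continuous solution gives (1.1) on all shape regular meshes, up to a multiple of the best approximation error (Theorem 4.11).

(iii) For $H>0$, the same conclusions hold for every solution, with constants depending on $H$.

The method of [13] has to be modified, since it can cycle arbitrarily close to a stable solution (§ 4.1). We add a bound on the plastic increment which is inactive at the solution, a vanishing regularization of the tangent, an elastic safeguard step, and local corrections. The cost of the corrections is measured by the volume of the sets on which they are computed. The results are theoretical, and no computations are reported. For $H=0$, solutions in general exist only as functions of bounded deformation [30]; solutions with slip surfaces are not covered.

Several ingredients have a history. The ellipticity in Definition 3.1 is a uniform version of Hill's condition for the comparison solid [14]. The role of pure shear is known from strain localization [24] and from uniqueness theory [12]. Theorem 3.3 follows the pattern of Korn inequalities with continuous coefficients [21]. The local corrections are a form of nonlinear elimination [6, 18], and take the place of Ulbrich's smoothing step [31]. Their analysis combines ideas of Lipschitz truncation [1, 10] with a decay argument similar to that of [19]. Rates of the form (1.1) are familiar from quasi-Newton methods [23].

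## 2. Mathematical Modeling

Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz domain, scaled such that $|\Omega|=1$. Let $\Gamma_D$ be the closure of a nonempty relatively open part of $\partial\Omega$. We assume that, for some $c_D>0$,

$$\operatorname{area}(\Gamma_D\cap B(x,s))\ge c_Ds^2\qquad\forall\,x\in\Gamma_D,\ 0<s\le\operatorname{diam}\Omega. \tag{2.1}$$

Let $V_D$ and $V_0$ consist of the fields in $[H^1(\Omega)]^3$ with prescribed and with zero values on $\Gamma_D$, respectively. The symmetric gradient is denoted by $\varepsilon(v)$, and the deviator by $\operatorname{dev}a=a-\frac13(\operatorname{tr}a)I$. The elasticity tensor is $\mathbb Ca=2\mu a+\lambda(\operatorname{tr}a)I$ with $\lambda,\mu>0$.

We equip the symmetric matrices with the scalar product $\langle a,b\rangle:=\langle\mathbb Ca,b\rangle_F$ and its norm $|a|$, where $F$ indicates the Frobenius product. Then $\operatorname{dev}$ is an orthogonal projection. For a symmetric matrix $n$, the symbol $n\otimes n$ denotes the map $a\mapsto\langle n,a\rangle n$. For fields, we write $(a,b):=\int_\Omega\langle a,b\rangle\,dx$. The norms of $L_2(\Omega)$, $L_2(B\cap\Omega)$ and $L_1(\Omega)$ are $\|\cdot\|$, $\|\cdot\|_B$ and $\|\cdot\|_1$. By Korn's inequality, $\|w\|_\varepsilon:=\|\varepsilon(w)\|$ is equivalent to the $H^1$-norm on $V_0$. Distances between displacements refer to this norm.

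The data of the $k$th time step are a bounded linear load functional $l_k$, a yield stress $\sigma_y>0$, a modulus $H\ge0$, and the previous plastic strain $p_{k-1}$ and hardening parameter $\alpha_{k-1}\ge0$, both in $L_2$. One minimizes

$$\frac12\|\varepsilon(v)-p\|^2+\int_\Omega\Big(\frac12\big(\alpha_{k-1}+\sigma_yH\|p-p_{k-1}\|_F\big)^2+\sigma_y\|p-p_{k-1}\|_F\Big)dx-l_k(v) \tag{2.2}$$

subject to $\operatorname{tr}p=\operatorname{tr}p_{k-1}$. We abbreviate

$$e(v):=\varepsilon(v)-p_{k-1},\qquad \xi:=\frac{2\mu}{2\mu+\sigma_y^2H^2},\qquad r_0:=\frac{\sigma_y}{\sqrt{2\mu}},\qquad r:=r_0(1+H\alpha_{k-1}).$$

Thus $\xi=1$ in perfect plasticity. For a parameter $\Lambda\in[1,\infty]$, and with $n_e:=\operatorname{dev}e/|\operatorname{dev}e|$, we define

$$\psi(s):=\min\{\max\{0,s-r\},\Lambda r\},\qquad S(e):=e-\xi\,\psi(|\operatorname{dev}e|)\,n_e,$$

$$J_\Lambda(v):=\int_\Omega\Big(\frac12|e(v)|^2-\xi\int_0^{|\operatorname{dev}e(v)|}\psi(s)\,ds\Big)dx-l_k(v).$$

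Then $DJ_\Lambda(v;w)=(S(e(v)),\varepsilon(w))-l_k(w)$. Pointwise minimization of (2.2) over $p$ gives $J_\infty$ up to a constant [13, Theorem 3.8], also for $H=0$. For $\Lambda=\infty$, the stress is $\sigma=\mathbb CS(e(v))$ and the plastic increment is $e(v)-S(e(v))$.

In the discrete case, $\Omega$ carries a conforming, shape regular tetrahedral mesh such that $\Gamma_D$ is a union of faces. The sets $V_{hD}\subset V_D$ and $V_{h0}\subset V_0$ consist of the continuous piecewise polynomials of a fixed degree. We assume that $V_{hD}\ne\emptyset$ and that all integrals are exact.

**Problem 2.1.** *Find a minimizer $u$ of $J_\infty$ in $V_D$ (continuous problem) or in $V_{hD}$ (discrete problem).*

The slanting function of $S$ is $S^o(e):=I$ if $s:=|\operatorname{dev}e|\le r$, and otherwise

$$S^o(e):=I-\xi\psi'(s)\,n_e\otimes n_e-\xi\frac{\psi(s)}{s}\,(\operatorname{dev}-\,n_e\otimes n_e). \tag{2.3}$$

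Here $\psi'(s):=1$ for $r<s<(1+\Lambda)r$, and $\psi'(s):=0$ for $s\ge(1+\Lambda)r$. For $\Lambda=\infty$, this is the choice of [13]. The map $S^o(e)$ is symmetric, and $(1-\xi)I\le S^o(e)\le I$.

A segment with a nonconstant deviator meets the kinks in finitely many points. On a segment with a constant deviator, $e-S(e)$ is constant. In both cases,

$$S(e+q)-S(e)=\int_0^1S^o(e+\tau q)\,q\,d\tau. \tag{2.4}$$

Hence $J_\Lambda$ is convex, and its derivative has the Lipschitz constant one with respect to $\|\cdot\|_\varepsilon$.

## 3. Derivation of Ellipticity Estimates without Hardening

Let $u$ solve Problem 2.1, let $Y\in\{V_0,V_{h0}\}$ be the corresponding test space, and put $e_*:=e(u)$.

**Definition 3.1.** The solution $u$ is *stable*, with constants $\Lambda\in[1,\infty[$ and $t_0,\kappa_0\in\,]0,1[$, if $|\operatorname{dev}e_*|\le\Lambda r$ almost everywhere, and

$$\|w\|_\varepsilon^2-\xi\int_\Omega\langle n,\varepsilon(w)\rangle^2dx\ge\kappa_0\|w\|_\varepsilon^2\qquad\forall\,w\in Y, \tag{3.1}$$

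where $n:=n_{e_*}$ on the set $\{|\operatorname{dev}e_*|\ge(1-t_0)r\}$ and $n:=0$ elsewhere.

The first condition implies $DJ_\Lambda(u)=DJ_\infty(u)$. A stable solution therefore minimizes $J_\Lambda$ as well, so the use of $\Lambda$ causes no modeling error.

For $\xi=1$, the integrand in (3.1) is degenerate at every plastic point. The integral can still be elliptic, because strains have to be compatible. To show this, we use the following result.

**Theorem 3.2** (Smith). *Let $\mathbb A$ be a homogeneous first order differential operator with constant coefficients, whose complexified symbol is injective at every nonzero complex frequency. On each bounded Lipschitz domain $G$, there holds*
$$\|w\|_{H^1(G)}\le C\big(\|\mathbb Aw\|_{L_2(G)}+\|w\|_{L_2(G)}\big)\qquad\forall\,w\in H^1(G).$$

*Proof.* See [27] and [9, Theorem 1.3]. ∎

**Theorem 3.3.** *Let $Z\subset\overline\Omega$ be compact, and let $\bar n$ be a continuous field of symmetric matrices on $Z$ with $|\bar n|=1$ and $\det\bar n\ne0$. There exists $c>0$ such that*
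$$\|w\|_\varepsilon^2-\int_\Omega\langle n,\varepsilon(w)\rangle^2dx\ge c\,\|w\|_\varepsilon^2\qquad\forall\,w\in V_0$$
*holds for every measurable field $n$ with the following property: at almost every $x$, either $n(x)=0$, or $x\in Z$, $|n(x)|=1$ and $|n(x)-\bar n(x)|\le c$.*

*Proof.* Extend $\bar n$ by zero, and put $L_a:=I-a\otimes a$. For unit matrices $a,b$, the operator norm of $a\otimes a-b\otimes b$ is at most $|a-b|$. Thus $\langle n,q\rangle^2\le\langle\bar n,q\rangle^2+c|q|^2$, and it suffices to find $c>0$ with

$$\|L_{\bar n}\varepsilon(w)\|^2\ge2c\|w\|_\varepsilon^2\qquad\forall\,w\in V_0. \tag{3.2}$$

Let $a$ be a constant invertible unit matrix. Suppose that $L_a\operatorname{sym}(b\zeta^T)=0$ for complex vectors $b$ and $\zeta\ne0$. Then $\operatorname{sym}(b\zeta^T)$ is a multiple of $a$ and has rank at most two. It therefore vanishes, which implies $b=0$. So Theorem 3.2 applies to $L_a\varepsilon$.

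For $x_0\in\mathbb R^3$, take $a=\bar n(x_0)$ if $x_0\in Z$, and any invertible unit matrix otherwise. For each $\epsilon>0$, there is a neighborhood of $x_0$ in which

$$|L_aq|\le|L_{\bar n(x)}q|+\epsilon|q|\qquad\forall\,q. \tag{3.3}$$

This includes the points outside $Z$, where $L_{\bar n(x)}=I$. We apply Theorem 3.2 to the pieces of $w$ in a sufficiently fine partition of unity on $\overline\Omega$, and absorb the terms containing $\epsilon$. This gives
$$\|w\|_{H^1}\le C\big(\|L_{\bar n}\varepsilon(w)\|+\|w\|_{L_2}\big).$$
By Rellich's theorem, (3.2) follows once we show that $w\in V_0$ and $L_{\bar n}\varepsilon(w)=0$ imply $w=0$.

We first note that, for every ball $D$ and every $y\in H^1(2D)$ which vanishes on $D$,

$$\|\nabla y\|_{L_2(2D)}\le C_a\|L_a\varepsilon(y)\|_{L_2(2D)}. \tag{3.4}$$

Indeed, by scaling we may take the unit ball. There, (3.4) follows from Theorem 3.2 and compactness, since solutions of the elliptic system $L_a\varepsilon(y)=0$ are analytic.

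Choose a ball $D_0$ centered on $\Gamma_D$ with $D_0\cap\partial\Omega\subset\Gamma_D$, and extend $w$ by zero to $G:=\Omega\cup D_0$. The extension belongs to $H^1(G)$ and solves the same equation. The largest open set $G_0\subset G$ on which it vanishes is nonempty.

Suppose that $G_0\ne G$. Since $G$ is connected, there is $x_0\in G\cap\partial G_0$. Take a point of $G_0$ close to $x_0$, and let $D$ be the largest ball around it which lies in $G_0$. Then $2D$ lies in an arbitrarily small neighborhood of $x_0$. By (3.3) and (3.4) with small $\epsilon$, we have $w=0$ on $2D$. This contradicts the maximality of $D$. ∎

**Corollary 3.4.** *Let $H=0$, and let $u\in V_D$ solve the continuous problem. Assume that the plastic increment is bounded, that the stress $\sigma$ is continuous on $\overline\Omega$, and that*
$$\det\operatorname{dev}\sigma(x)\ne0\qquad\text{whenever }\|\operatorname{dev}\sigma(x)\|_F=\sigma_y. \tag{3.5}$$
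*Then $u$ is stable.*

*Proof.* The bound on the increment gives a finite $\Lambda$. The compact sets $Z=\{\|\operatorname{dev}\sigma\|_F\ge(1-t_0)\sigma_y\}$ decrease to the yielding set as $t_0\to0$. Hence $\operatorname{dev}\sigma$ is invertible on $Z$ for small $t_0$. Since $\operatorname{dev}\sigma=2\mu\min\{|\operatorname{dev}e_*|,r_0\}\,n_{e_*}$, Theorem 3.3 applies with $\bar n=\operatorname{dev}\sigma/|\operatorname{dev}\sigma|$. ∎

**Remark 3.5.** A singular, trace-free symmetric matrix is a pure shear $\operatorname{sym}(b\zeta^T)$ with real vectors $b\perp\zeta$. Suppose that $n$ is continuous at some $x_0\in\Omega$, and that $n(x_0)$ is a unit matrix of this kind. Insert $w=N^{-1}\chi(x)\sin(N\zeta\cdot x)\,b$ into (3.1). Let $N\to\infty$, and then shrink the support of the cut-off function $\chi$ to $x_0$. This shows that the best constant on $V_0$ is $1-\xi$. So Corollary 3.4 fails without (3.5).

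**Remark 3.6.** Let $p_{k-1}=0$ and $\alpha_{k-1}=0$. Take any $u\in C^2(\overline\Omega)$ such that $\operatorname{dev}\varepsilon(u)$ is invertible wherever $|\operatorname{dev}\varepsilon(u)|\ge r_0$. For each $H\ge0$, its stress is Lipschitz continuous, so $u$ solves Problem 2.1 for its own boundary values and suitable bounded loads. By Theorem 3.3, it is stable with constants independent of $H$. These displacements form an open set in $C^2(\overline\Omega)$, and their plastic zones need not be small.

From now on, we write $J:=J_\Lambda$ and impose the following.

**Assumption 3.7.** *One of two cases holds:*

(A) *$H\ge0$, and $u$ is stable with constants $\Lambda,t_0,\kappa_0$;*

(B) *$H>0$ and $\Lambda=\infty$.*

Constants may depend on $\Omega$, $\Gamma_D$, $\lambda$, $\mu$, the shape regularity and the polynomial degree. They may also depend on $\Lambda,t_0,\kappa_0$ in case (A), and on $\xi$ in case (B). Unless stated otherwise, they depend on nothing else.

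The next lemma gives the ellipticity of all secants which start at the solution, however long they are.

**Lemma 3.8.** *There exist $\kappa,t\in\,]0,1[$ with the following property. For a measurable field $q$, put*
$$\bar A_q:=\int_0^1S^o(e_*+\tau q)\,d\tau,\qquad \tilde A_q:=\begin{cases}S^o(e_*+q)&\text{where }|q|\le tr,\\ I&\text{elsewhere.}\end{cases}$$
*Then $(A\varepsilon(w),\varepsilon(w))\ge\kappa\|w\|_\varepsilon^2$ for all $w\in Y$ and $A\in\{\bar A_q,\tilde A_q\}$.*

*Proof.* In case (B), take $\kappa=1-\xi$ and $t=1/4$. In case (A), put
$$t:=\min\{t_0,\kappa_0/4\},\qquad b:=(1+\Lambda)^{-1},\qquad F:=(1-2t)I-\xi\,n\otimes n.$$
Then $F\le I$, and (3.1) gives $(F\varepsilon(w),\varepsilon(w))\ge\frac12\kappa_0\|w\|_\varepsilon^2$. We claim that

$$S^o(e_*+q)\ge bF\qquad\text{wherever }|\operatorname{dev}q|\le tr. \tag{3.6}$$

Put $e=e_*+q$. If $|\operatorname{dev}e|\le r$, then $S^o(e)=I$. Otherwise $|\operatorname{dev}e_*|>(1-t)r$, so $|n|=1$ and $|n_e-n|\le2t$. Since $\psi(s)/s\le1-b$, formula (2.3) yields $S^o(e)\ge b(I-\xi n_e\otimes n_e)\ge bF$. This proves (3.6), and hence $\tilde A_q\ge bF$.

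Let $\tau_0:=tb/4$. Where $|\operatorname{dev}q|\le4(1+\Lambda)r$, we use (3.6) for $\tau\le\tau_0$, and $S^o\ge0$ for the remaining $\tau$. This gives $\bar A_q\ge\tau_0bF$.

At the other points, $|\operatorname{dev}(e_*+\tau q)|\ge(1+\Lambda)r$ holds for at least half of the interval $[0,1]$. For these $\tau$ we have $S^o\ge bI$, whence $\bar A_q\ge\frac b2I\ge\tau_0bF$. The assertion follows with $\kappa=\tau_0b\kappa_0/2$. ∎

Let $v\in u+Y$ and $q=\varepsilon(v-u)$. By (2.4) and the optimality of $u$,

$$DJ(v;w)=(\bar A_qq,\varepsilon(w))\qquad\forall\,w\in Y. \tag{3.7}$$

Integration along the segment from $u$ to $v$ shows that $E(v):=J(v)-J(u)$ satisfies

$$\tfrac\kappa2\|v-u\|_\varepsilon^2\le E(v)\le\tfrac12\|v-u\|_\varepsilon^2. \tag{3.8}$$

## 4. Computing the Solution

The iteration runs in an affine space $U$ with test space $X$, where $(U,X)=(V_D,V_0)$ or $(U,X)=(V_{hD},V_{h0})$. In the first case, $u$ is the continuous solution. In the second case, $u$ may be the continuous or the discrete solution. We always have $X\subset Y$ and $U\subset u+Y$. We put
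$$\eta:=\operatorname{dist}(u,U).$$

### 4.1. An Attempt with the Plain Slant Newton Method

The method of [13] uses $\Lambda=\infty$ and replaces $v$ by $v+\Delta$, where $\Delta\in X$ solves

$$(S^o(e(v))\varepsilon(\Delta),\varepsilon(w))=-DJ_\infty(v;w)\qquad\forall\,w\in X. \tag{4.1}$$

This may fail to converge locally in $H^1$, even for $H>0$. Let $\Omega$ be a hollow circular cylinder around the $x_3$-axis, clamped at its inner wall. Let the loads, boundary values and history vanish, so that $u=0$ is stable. Let $\frac12<\xi<1$.

The field $v=G(\varrho)(-x_2,x_1,0)$, with $\varrho^2=x_1^2+x_2^2$, has a trace-free strain whose modulus is proportional to $\varrho|G'(\varrho)|$. Choose $G$ to vanish at the inner wall, and such that $|\varepsilon(v)|=\xi r_0/(1-\xi)>r_0$ in a thin shell and $\varepsilon(v)=0$ elsewhere. Then
$$S(\varepsilon(v))=2(1-\xi)\varepsilon(v),\qquad S^o(\varepsilon(v))\varepsilon(v)=(1-\xi)\varepsilon(v).$$
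Thus $\Delta=-2v$, and the iterates are $v,-v,v,\dots$ Their trial stresses are bounded, while $\|v\|_\varepsilon$ is as small as we please. In particular, the integrability hypothesis of [13, Theorem 4.11] is not sufficient if it is imposed only on the iterates.

### 4.2. Concept of the Modified Method

For a measurable set $\omega$, let $X(\omega)$ be the closed subspace of all $w\in X$ which vanish almost everywhere in $\Omega\setminus\omega$. For $f\ge0$, extended by zero, let $Mf(x)$ be the supremum of the mean values of $f$ over open balls containing $x$. We use the weak type estimate [28]

$$|\{Mf>\tau\}|\le C\|f\|_1/\tau. \tag{4.2}$$

The *elastic step* on a closed subspace $Z\subset X$ is $T_Z(z):=z-y$, where $y\in Z$ solves
$$(\varepsilon(y),\varepsilon(w))=DJ(z;w)\qquad\forall\,w\in Z.$$

**Algorithm 4.1.** Given $v\in U$, compute $v^+\in U$ as follows.

1. Compute $v':=T_X(v)$ and the residual norm $\hat\delta:=\|v-v'\|_\varepsilon$. If $\hat\delta=0$, return $v^+:=v$. Otherwise put
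$$\ell:=1+\max\{0,\log(r_0/\hat\delta)\},\qquad\nu:=\exp(-\sqrt\ell),\qquad m:=\lceil\ell\rceil.$$

2. With $A:=S^o(e(v))$, compute $z:=v+\Delta$, where $\Delta\in X$ solves
$$((A+\nu I)\varepsilon(\Delta),\varepsilon(w))=-DJ(v;w)\qquad\forall\,w\in X. \tag{4.3}$$

3. Form the linearization defect and the nested sets
$$\rho:=S(e(z))-S(e(v))-(A+\nu I)\varepsilon(\Delta),\qquad\omega_i:=\Omega\cap\{M|\rho|>i^2\hat\delta\}.$$

4. Put $z_m:=z$, and compute $z_{i-1}:=T_{X(\omega_i)}(z_i)$ for $i=m,\dots,1$.

5. Return whichever of $v'$ and $z_0$ has the smaller value of $J$.

All subproblems are linear and uniquely solvable. The only information about $u$ which enters is the bound $\Lambda$. By (4.2), the total volume of the local problems satisfies

$$\mathcal V(v):=\sum_{i=1}^m|\omega_i|\le C\|\rho\|_1/\hat\delta. \tag{4.4}$$

The next lemma is the usual estimate for gradient steps under quadratic growth, cf. [20].

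**Lemma 4.2.** *Let $\vartheta:=1-\kappa/4$. For $z\in U$ and a closed subspace $Z\subset X$, there hold $J(T_Z(z))\le J(z)$ and*
$$E(T_Z(z))\le\vartheta E(z)+\tfrac\kappa4\operatorname{dist}(u,z+Z)^2.$$

*Proof.* The point $T_Z(z)$ minimizes $Q(y):=J(z)+DJ(z;y-z)+\frac12\|y-z\|_\varepsilon^2$ over $z+Z$. Smoothness and convexity give $J(y)\le Q(y)\le J(y)+\frac12\|y-z\|_\varepsilon^2$. Comparison with $y=z$ proves the first claim.

Let $y_*$ be the point of $z+Z$ closest to $u$, and let $d$ be its distance from $u$. Then $\|y_*-z\|_\varepsilon\le\|u-z\|_\varepsilon$. Comparison with $y=z+\tau(y_*-z)$, convexity and (3.8) yield
$$E(T_Z(z))\le(1-\tau+\tau^2/\kappa)E(z)+\tau d^2/2.$$
Take $\tau=\kappa/2$. ∎

### 4.3. Localization of Linear Problems

We show that the response to a concentrated source is almost supported in a small set. Only ellipticity in the integral sense is used, which is all that Lemma 3.8 provides. In this subsection, inclusions hold up to null sets.

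**Lemma 4.3.** *Let $f\ge0$, $0<a<1$ and $B\subset\{Mf>\tau\}$. Then $\{M1_B>a\}\subset\{Mf>a\tau/15^3\}$.*

*Proof.* Let $D$ be a ball with $|D\cap B|>a|D|$. Cover $D\cap B$ by balls which meet $D$ and on which the mean of $f$ exceeds $\tau$. If one of them is at least as large as $D$, its triple contains $D$ and carries a mean above $\tau/27$. Otherwise all of them lie in $3D$. Vitali's lemma then selects disjoint ones of total volume at least $a|D|/125$. So the mean of $f$ on $3D$ exceeds $a\tau/15^3$. ∎

We call $B\subset\Omega$ *admissible* if it is measurable and, in the discrete case, a union of elements.

**Lemma 4.4.** *There exist $a\in\,]0,1[$ and $C$ such that every admissible set $B$ has an admissible superset $B'\subset\{M1_B>a\}$ with the following property. Every $w\in X$ splits as $w=w_1+w_2$ with*
$$w_1\in X(B'),\qquad\|\nabla w_1\|\le C\|\nabla w\|_{B'},\qquad\|\nabla w_2\|_B\le\tfrac14\|\nabla w\|_{B'}.$$

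*Proof.* We start with $X=V_0$. Let $D$ be a ball of radius $s\le\operatorname{diam}\Omega$ which meets $\Omega$. Put $c(D):=0$ if $D$ meets $\Gamma_D$. Otherwise let $c(D)$ be the mean of $w$ on $7D\cap\Omega$. The Poincaré and Friedrichs inequalities in Lipschitz charts, together with (2.1), provide $K\ge7$ such that

$$\|w-c(D)\|_{7D}\le Cs\|\nabla w\|_{KD},\qquad|2D\cap\Omega|\ge s^3/C. \tag{4.5}$$

For $0<\epsilon<1$, the set $O:=\{M1_B>\epsilon\}\subset\mathbb R^3$ is open and bounded, and contains $B$. We construct a splitting in $V_0$ such that $w_1=0$ outside $O$ and

$$\|\nabla w_1\|\le C\|\nabla w\|_O,\qquad\|\nabla w_2\|_B\le C\epsilon^{1/2}\|\nabla w\|_O, \tag{4.6}$$

with $C$ independent of $\epsilon$. If $\Omega\subset O$, take $w_1=w$.

Otherwise, take a Whitney covering [28] of $O$ by balls $D_i$ with centers $x_i$ and radii $s_i=\operatorname{dist}(x_i,\partial O)/(4K)$. The balls $KD_i$ lie in $O$ and have bounded overlap. If $D_i$ meets $D_j$, written $i\sim j$, then $s_j\le2s_i$ and $2D_j\subset7D_i$. Let $\varphi_i\in C_c^\infty(D_i)$ be a partition of unity on $O$ with $|\nabla\varphi_i|\le C/s_i$.

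Only the balls which meet $\Omega$ matter. Their radii are at most $\operatorname{diam}\Omega$, since $\Omega\not\subset O$. Put
$$w_1:=\sum_i\varphi_i\,(w-c(D_i)).$$
Each term belongs to $V_0$. By (4.5) and the bounded overlap, the series converges in $V_0$ and satisfies the first estimate in (4.6).

On $O\cap\Omega$, we have $w_2=\sum_i\varphi_i\,c(D_i)$. For $i\sim j$, we compare both constants with $w$ on $2D_j\cap\Omega$, and obtain from (4.5)
$$|c(D_i)-c(D_j)|\le Cs_j^{-1/2}\big(\|\nabla w\|_{KD_i}+\|\nabla w\|_{KD_j}\big).$$
Since $\sum_i\nabla\varphi_i=0$, it follows that
$$|\nabla w_2|^2\le Cs_j^{-3}\sum_{i\sim j}\|\nabla w\|_{KD_i}^2\qquad\text{on }D_j\cap\Omega.$$
The ball $5KD_j$ contains a point outside $O$, so $|B\cap D_j|\le C\epsilon s_j^3$. Summation over $j$ completes the proof of (4.6). For a small fixed $\epsilon$, the lemma holds with $B'=O\cap\Omega$.

Now let $X=V_{h0}$. For a union of elements $G$, let $\hat G$ be the union of all elements touching it. Apply the above construction to $\hat B$, so that $O=\{M1_{\hat B}>\epsilon\}$. Then apply the Scott–Zhang projection [26] to both parts of $w$. This projection maps $V_0$ onto $V_{h0}$. Its value on an element depends only on the surrounding patch, and it is locally stable in the $H^1$-seminorm.

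Let $G$ be the union of the elements which meet $O$, and put $B':=\hat G$. The projected first part belongs to $X(B')$, and the required estimates follow from (4.6) for small $\epsilon$.

It remains to locate $B'$. Shape regularity gives $\hat B\subset\{M1_B>c\}$ and $B'\subset\{M1_G>c\}$. It also gives, for the diameters of any two elements,
$$h_T\le C\big(h_{T'}+\operatorname{dist}(T,T')\big).$$
Indeed, the piecewise affine interpolant of the local mesh size has a bounded gradient, and is thus Lipschitz continuous on the Lipschitz domain $\Omega$.

An element $T\subset G$ meets a ball $D$, of radius $s$, with $|D\cap\hat B|>\epsilon|D|$. This ball meets an element $T'\subset\hat B$. If $h_{T'}\le s$, then $T\subset CD$. Otherwise $T$ and $T'$ lie in a common ball of radius $Ch_{T'}$. In both cases $T\subset\{M1_{\hat B}>c\epsilon\}$. Two applications of Lemma 4.3 now yield $B'\subset\{M1_B>a\}$. ∎

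**Lemma 4.5.** *There exist $\gamma\in\,]0,\frac14]$ and $C$ with the following property. Let $A$ be a measurable field of symmetric maps with $0\le A\le2I$ and $(A\varepsilon(w),\varepsilon(w))\ge\kappa\|w\|_\varepsilon^2$ on $X$. For $f\in L_2$, let $y\in X$ solve*
$$(A\varepsilon(y),\varepsilon(w))=(f,\varepsilon(w))\qquad\forall\,w\in X.$$
*Then $\|y\|_\varepsilon\le\|f\|/\kappa$, and for all $\tau>0$,*

$$\operatorname{dist}\big(y,X(\{M|f|>\tau\})\big)\le C(\tau\|f\|_1)^\gamma\|f\|^{1-2\gamma}, \tag{4.7}$$

$$\|\varepsilon(y)\|_1\le C\|f\|_1^\gamma\|f\|^{1-\gamma}. \tag{4.8}$$

*Proof.* The first bound follows by testing with $y$. We may assume $f\neq0$.

Suppose first that $f$ vanishes outside an admissible set $B_0$. Define $B_{i+1}:=B_i'$ by Lemma 4.4. Let $y_i$ be the Galerkin approximation of $y$ in $X(B_i)$, and let $d_i$ be the norm of $y-y_i$ induced by $A$. Put
$$F_i(w):=(A\varepsilon(y-y_i),\varepsilon(w))=(f-A\varepsilon(y_i),\varepsilon(w)).$$
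The field $f-A\varepsilon(y_i)$ vanishes outside $B_i$. So there is a smallest number $N_i\ge 0$ with $|F_i(w)|\le N_i\|\nabla w\|_{B_i}$ on $X$. We have $N_0\le C\|f\|$, and Korn's inequality gives $d_i\le CN_i$.

Split $w$ by Lemma 4.4 with $B=B_i$. Galerkin orthogonality gives
$$F_{i+1}(w)=F_{i+1}(w_2)=F_i(w_2)-(A\varepsilon(y_{i+1}-y_i),\varepsilon(w_2)).$$
The last integrand vanishes outside $B_{i+1}$, and the squared $A$-norm of $y_{i+1}-y_i$ equals $d_i^2-d_{i+1}^2$. Therefore $N_{i+1}\le\frac14N_i+C(d_i^2-d_{i+1}^2)^{1/2}$. After squaring, we obtain a constant $C_1$ with
$$N_{i+1}^2+C_1d_{i+1}^2\le\big(N_i^2+C_1d_i^2\big)-\tfrac78N_i^2.$$
Since $d_i\le CN_i$, the quantity in brackets decays geometrically. Hence, with a fixed $\theta\in\,]0,1[$,

$$\operatorname{dist}(y,X(B_i))\le C\theta^i\|f\|. \tag{4.9}$$

Now let $f$ be arbitrary. In the continuous case, put $\Pi f:=f$ and $\bar f:=|f|$. In the discrete case, let $\Pi$ be the elementwise $L_2$-projection onto polynomials of the degree of the strains, and let $\bar f$ be the elementwise mean of $|f|$. In both cases, $\Pi f$ generates the same solution $y$, and we have $\|\Pi f\|\le\|f\|$ and $|\Pi f|\le C\bar f$.

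For $s>0$, the set $B_0:=\{\bar f>s\}$ is admissible, and
$$\|\Pi f\|_{\Omega\setminus B_0}^2\le Cs\|f\|_1.$$
By Lebesgue's theorem or by shape regularity, $B_0\subset\{M|f|>cs\}$. Lemmas 4.3 and 4.4 then give $B_i\subset\{M|f|>c^{i+1}s\}$ with a fixed $c\in\,]0,1[$. For given $i$, choose $s=\tau c^{-i-1}$. We apply (4.9) to the source $1_{B_0}\Pi f$ and the first bound to the remainder. The left hand side of (4.7) is thus at most
$$C\|f\|\big(\theta^i+c^{-i/2}b^{1/2}\big),\qquad b:=\tau\|f\|_1/\|f\|^2.$$
If $b\ge1$, then (4.7) is trivial. Otherwise take the largest $i$ with $c^i\ge b^{1/2}$. This proves (4.7) with $\gamma=\min\{\frac14,\log\theta/(2\log c)\}$.

Finally, take $\tau=\|f\|$ and $\omega=\{M|f|>\tau\}$. Splitting $y$ orthogonally with respect to $X(\omega)$ gives
$$\|\varepsilon(y)\|_1\le|\omega|^{1/2}\|y\|_\varepsilon+\operatorname{dist}(y,X(\omega)).$$
Now (4.8) follows from (4.2), (4.7) and $\|f\|_1\le\|f\|$. ∎

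### 4.4. Estimates for the Iteration

Let $g:=\big||\operatorname{dev}e_*|-r\big|$ be the distance of the exact trial state from the yield surface. For $\delta>0$, put
$$\Phi(\delta):=\int_{\{g>0\}}\min\{g/\delta,\ \delta/g\}\,dx.$$
Then $\Phi\le1$, and $\Phi(\delta)\to0$ as $\delta\to0$ by dominated convergence. The set $\{g=0\}$ may have positive measure.

**Lemma 4.6.** *Let $q\in L_2$ and $\delta:=\|q\|>0$. The remainder $R:=S^o(e_*+q)q-S(e_*+q)+S(e_*)$ satisfies*
$$|R|\le|q|,\qquad|R|\le C|q|^2/r+g\,1_{\{g\le|q|\}},\qquad\|R\|_1\le C\delta\big(\Phi(\delta)^{1/3}+\delta/r_0\big).$$

*Proof.* We have $R=(S^o(e_*+q)-\bar A_q)q$, and both maps lie between $0$ and $I$. This proves the first bound, and also the second one where $|q|\ge r/4$. Where $|q|<r/4$ and $|\operatorname{dev}e_*|<r/2$, we have $R=0$.

At the remaining points, the segment from $e_*$ to $e_*+q$ stays in the region $r/4\le|\operatorname{dev}e|<(1+\Lambda)r$. There, $S$ is composed of the two branches $e$ and $e-\xi(|\operatorname{dev}e|-r)n_e$, whose second derivatives are bounded by $C/r$. We apply Taylor's formula to the branch used at $e_*+q$. At $e_*$, this branch differs from $S$ by at most $g$. It differs only if the segment meets the yield surface, which requires $g\le|q|$. This proves the second bound.

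The integral of $g$ over $\{g\le\delta\}$ is at most $\delta\Phi(\delta)$. Its integral over $G:=\{\delta<g\le|q|\}$ is at most $\delta|G|^{1/2}$. For $K\ge1$,
$$|G|\le|\{\delta<g\le K\delta\}|+|\{|q|>K\delta\}|\le K\Phi(\delta)+K^{-2}.$$
Take $K=\Phi(\delta)^{-1/3}$, or let $K\to\infty$ if $\Phi(\delta)=0$. The third bound follows. ∎

In the next proof, the Newton operator may be almost singular, and the Newton step may amplify the error by a factor of order $1/\nu$. The amplification originates in a set of measure $O(\delta^2)$. For this reason, the local corrections remove it.

**Proposition 4.7.** *Let $\beta:=\gamma^2/3$. Let $v\in U$ be such that $\delta:=\|v-u\|_\varepsilon$ satisfies $\delta>4\eta/\kappa$. Then $\kappa\delta/2\le\hat\delta\le\delta$ and $E(v^+)\le(1-\kappa/8)E(v)$. Moreover, with $\Psi:=\Phi(\delta)+\nu+\eta/\delta$,*

$$\|v^+-u\|_\varepsilon\le C\Psi^\beta\delta,\qquad\mathcal V(v)\le C\Psi^\beta. \tag{4.10}$$

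*Proof.* Let $\bar u\in U$ be closest to $u$, and put $q:=\varepsilon(v-u)$ and $\bar q:=\varepsilon(\bar u-u)$. Then $\|q\|=\delta$, $\|\bar q\|=\eta$ and $\Psi\le3$.

*Step 1: the safeguard.* The number $\hat\delta$ is the norm of $DJ(v)$ on $X$, so (3.7) gives $\hat\delta\le\delta$. Testing (3.7) with $v-\bar u$ gives $\hat\delta\ge\kappa(\delta-\eta)-\eta\ge\kappa\delta/2$. By (3.8), $\eta^2\le\kappa E(v)/8$. Lemma 4.2 with $Z=X$ now gives $E(v^+)\le E(v')\le(1-\kappa/8)E(v)$.

If $\delta>r_0$, then $\nu$ is bounded from below. In this case (4.10) follows from (3.8), (4.4) and $\|\rho\|\le2\|\Delta\|_\varepsilon\le2\hat\delta/\nu$.

We therefore assume $s:=\delta/r_0\le1$. Then $s\le C\exp(-\ell)$. Since $\nu=\exp(-\sqrt\ell)$, we obtain

$$s\le C\nu,\qquad s^{\gamma^2}\le C\nu^2,\qquad\vartheta^m\le C\nu^4. \tag{4.11}$$

*Step 2: the Newton error.* Put $a:=\varepsilon(z-\bar u)$, so that $\varepsilon(\Delta)=a+\bar q-q$. With $R$ from Lemma 4.6, equation (4.3) becomes
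$$((A+\nu I)a,\varepsilon(w))=(f_1,\varepsilon(w)),\qquad f_1:=R+\nu q-(A+\nu I)\bar q.$$
Lemma 4.6 and (4.11) give $\|f_1\|\le4\delta$ and $\|f_1\|_1\le C\delta\Psi^{1/3}$. Testing with $z-\bar u$ yields $\|a\|\le4\delta/\nu$.

We pass to the uniformly elliptic coefficient $\tilde A_q$ of Lemma 3.8:
$$((\tilde A_q+\nu I)a,\varepsilon(w))=(f_1+f_2,\varepsilon(w)),\qquad f_2:=(\tilde A_q-A)a.$$
The field $f_2$ vanishes outside $\{|q|>tr\}$, a set of measure at most $s^2/t^2$. Thus $\|f_2\|\le4\delta/\nu$ and $\|f_2\|_1\le Cs\delta/\nu$.

Split $a=a_1+a_2$ according to the two sources. Lemma 4.5 gives

$$\|a_1\|\le C\delta,\quad\|a_1\|_1\le C\delta\Psi^{\gamma/3},\qquad\|a_2\|\le C\delta/\nu,\quad\|a_2\|_1\le C\delta s^\gamma/\nu. \tag{4.12}$$

*Step 3: the defect.* Put $\hat A:=\bar A_{a+\bar q}$, so that $S(e(z))-S(e_*)=\hat A(a+\bar q)$. Inserting this into the definition of $\rho$ gives $\rho=\rho_1+\rho_2$, where
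$$\rho_1:=(\hat A-A-\nu I)a_1+\hat A\bar q+f_1,\qquad\rho_2:=(\hat A-A-\nu I)a_2.$$
Hence $\rho_1$ and $\rho_2$ obey the bounds (4.12) for $a_1$ and $a_2$, respectively. Together with (4.4) and (4.11), this proves the estimate for $\mathcal V(v)$.

Let $\rho':=\rho\,1_{\{|\rho_1|\ge|\rho_2|\}}$ and $\rho'':=\rho-\rho'$. Then
$$|\rho'|\le\min\{|\rho|,2|\rho_1|\},\qquad|\rho''|\le\min\{|\rho|,2|\rho_2|\}.$$
So $\rho'$ and $\rho''$ obey the same bounds. In addition, $\omega_i$ contains every point of $\Omega$ at which $M|\rho'|$ or $M|\rho''|$ exceeds $i^2\hat\delta$.

*Step 4: the local corrections.* By (4.3), $DJ(z;w)=(\rho,\varepsilon(w))$ on $X$. In view of (3.7), this reads
$$(\hat A\varepsilon(z-\bar u),\varepsilon(w))=(\rho'+\rho''-\hat A\bar q,\varepsilon(w))\qquad\forall\,w\in X.$$
The secant $\hat A$ is elliptic by Lemma 3.8, although $z$ may be far from $u$. We apply (4.7) to the sources $\rho'$ and $\rho''$, and the first bound of Lemma 4.5 to $\hat A\bar q$. With (4.11), we obtain
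$$d_i:=\operatorname{dist}(u,z+X(\omega_i))\le C\eta+Ci^{2\gamma}\delta\big(\Psi^{\gamma^2/3}+s^{\gamma^2}/\nu\big)\le C\,i\,\delta\,\Psi^\beta.$$

The sets $\omega_i$ grow as $i$ decreases, so $z_i+X(\omega_i)=z+X(\omega_i)$. Furthermore, $E(z)\le C\delta^2/\nu^2$. Lemma 4.2 and (4.11) yield
$$E(z_0)\le\vartheta^mE(z)+\sum_{i=1}^m\vartheta^{i-1}d_i^2\le C\delta^2\Psi^{2\beta}.$$
Since $E(v^+)\le E(z_0)$, the first estimate in (4.10) follows from (3.8). ∎

For $v^0\in U$, define $v^{j+1}:=(v^j)^+$, and put
$$\delta_j:=\|v^j-u\|_\varepsilon,\qquad L:=1+\max\{0,\log(\delta_0/r_0)\}.$$
An index $j$ marks the other quantities of the $j$th step.

The function $\Phi$ depends on the solution and may decay slowly. Nevertheless, each point of $\Omega$ contributes only a bounded amount to $\sum_j\Phi(\delta_j)$. This gives a uniform rate.

**Lemma 4.8.** *Let $N\ge1$, and let $\delta_j>4\eta/\kappa$ for all $j<N$. Then*

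$$\delta_N\le\Big(\frac{CL}{N}\Big)^{\beta N}\delta_0,\qquad\sum_{j<N}\mathcal V(v^j)\le CL^\beta N^{1-\beta}. \tag{4.13}$$

*Proof.* Put $\theta:=(1-\kappa/8)^{1/2}$. Proposition 4.7 and (3.8) give $\delta_j\le C\theta^{j-i}\delta_i$ for $i\le j\le N$.

For $b>0$, let $j_0$ be the first index below $N$ with $\delta_{j_0}\le b$, and let $j_0=N$ if there is none. Then $\delta_j/b\le C\theta^{j-j_0}$ for $j_0\le j<N$, and $b/\delta_j\le C\theta^{j_0-1-j}$ for $j<j_0$. Hence
$$\sum_{j<N}\min\{b/\delta_j,\ \delta_j/b\}\le C.$$
Taking $b=g(x)$ and integrating gives $\sum_{j<N}\Phi(\delta_j)\le C$. If $\eta>0$, taking $b=\eta$ gives $\sum_{j<N}\eta/\delta_j\le C$.

From $\hat\delta_j\le C\theta^j\delta_0$ we get $\ell_j\ge\max\{1,cj-CL\}$, and therefore $\sum_{j<N}\nu_j\le CL$. Altogether, $\sum_{j<N}\Psi_j\le CL$.

We multiply the error estimates (4.10) and use the inequality between the geometric and the arithmetic mean. This proves the first claim. The second follows from (4.10) and Hölder's inequality. ∎

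### 4.5. Global Super-Linear Convergence in Infinite Dimensions

**Theorem 4.9.** *Let $u\in V_D$ solve the continuous Problem 2.1, and let Assumption 3.7 hold. For every $v^0\in V_D$, Algorithm 4.1 either reaches $u$ after finitely many steps, or*
$$\delta_j\to0,\qquad\frac{\delta_{j+1}}{\delta_j}\to0,\qquad\mathcal V(v^j)\to0.$$
*The estimates (4.13) hold for every $N\ge1$ up to termination. In case (A), $C$ and $\beta$ depend only on $\Omega$, $\Gamma_D$, $\lambda$, $\mu$, $\Lambda$, $t_0$ and $\kappa_0$.*

*In particular, these conclusions hold in perfect plasticity under the hypotheses of Corollary 3.4, for any finite $\Lambda\ge1$ with $|\operatorname{dev}e(u)|\le\Lambda r_0$.*

*Proof.* Here $\eta=0$, so Proposition 4.7 and Lemma 4.8 apply as long as $v^j\ne u$. The energy error contracts, whence $\delta_j\to0$. Thus $\Phi(\delta_j)\to0$ and $\nu_j\to0$, and (4.10) gives the remaining limits. The last statement follows from Corollary 3.4. ∎

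**Remark 4.10.** Suppose in addition that $|\{0<g\le s\}|\le C's^a$ for some $a\in\,]0,1[$ and all $s>0$. A dyadic decomposition gives $\Phi(\delta)=O(\delta^a)$, so $\Psi_j=O(\nu_j)$. By (4.10), the numbers $x_j=\log(r_0/\delta_j)$ then satisfy $x_{j+1}\ge x_j+c\sqrt{x_j}$ for large $j$. Hence $\delta_j=O(\exp(-c'j^2))$ for some $c'>0$, and the total volume $\sum_j\mathcal V(v^j)$ of all local problems is finite.

### 4.6. Super-Linear Convergence in Finite Dimensions

**Theorem 4.11.** *Let Algorithm 4.1 run in $V_{hD}$, starting from any $v_h^0\in V_{hD}$.*

(i) *Let the continuous solution $u$ satisfy Assumption 3.7. Then, for all $N\ge1$,*
$$\|v_h^N-u\|_\varepsilon\le\Big(\frac{CL}{N}\Big)^{\beta N}\|v_h^0-u\|_\varepsilon+C\inf_{w_h\in V_{hD}}\|u-w_h\|_\varepsilon.$$
*The volume bound in (4.13) holds as long as the error exceeds $4\eta/\kappa$.*

(ii) *Let a discrete solution $u_h$ satisfy Assumption 3.7. Then the limits in Theorem 4.9 and the estimates (4.13) hold with $u_h$ in place of $u$, up to termination.*

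*The constants $C$ and $\beta$ depend on the discretization only through the shape regularity and the polynomial degree and, in (ii), through the constants in Assumption 3.7.*

*Proof.* In (i), apply Lemma 4.8 if $\delta_j>4\eta/\kappa$ for all $j<N$. Otherwise $\delta_j\le4\eta/\kappa$ for some $j<N$. The energy never increases, so (3.8) gives $\delta_N\le\kappa^{-1/2}\delta_j\le C\eta$. In (ii), we have $\eta=0$, and the proof of Theorem 4.9 applies. ∎

Part (i) requires nothing of the discrete solution. By Theorem 3.3, the constant $\kappa_0$ in part (ii) is uniform in the mesh and in $H$ whenever the discrete fields $n$ stay close to one field $\bar n$, in the sense of that theorem. We do not claim that this follows from the stability of $u$.

On a fixed mesh of lowest order, the absence of pure shear also extends [13, Theorem 4.14] to $H=0$ without any change of the method. Once the tangent is known to be invertible, the argument is the classical one [22, 25].

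**Theorem 4.12.** *Let the elements be piecewise affine, let $p_{k-1}$ and $\alpha_{k-1}$ be piecewise constant, and let $H\ge0$. Let $u_h$ be a discrete solution such that $\det\operatorname{dev}e(u_h)\ne0$ on every element with $|\operatorname{dev}e(u_h)|\ge r$. Then $u_h$ is stable. The plain method (4.1) is well defined near $u_h$ and converges locally quadratically, with constants depending on the mesh and the data.*

*Proof.* Choose $\Lambda$ large, and choose $t_0$ so small that $n\ne0$ exactly on the named elements. Let $w\in V_{h0}$ satisfy $\varepsilon(w)=\langle n,\varepsilon(w)\rangle n$.

If $w$ vanishes on a face of an element $T$, then $\nabla w=b\zeta^T$ on $T$, where $\zeta$ is the normal of that face. Since $n$ is zero or invertible on $T$, the rank argument of Theorem 3.3 gives $w=0$ on $T$. Starting at $\Gamma_D$ and passing through faces, we find $w=0$. As $V_{h0}$ has finite dimension, (3.1) follows.

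Let $v$ be close to $u_h$, and put $q=\varepsilon(v-u_h)$. Then $|q|\le tr$, and $|q|$ is smaller than every positive value of $g$. Thus the bound $\Lambda$ is inactive, and the coefficient in (4.1) equals $\tilde A_q$. Lemma 4.6 gives $|R|\le C|q|^2/r_0$. The new iterate satisfies
$$(\tilde A_q\varepsilon(v+\Delta-u_h),\varepsilon(w))=(R,\varepsilon(w))\qquad\forall\,w\in V_{h0}.$$
Lemma 3.8 and the equivalence of norms on $V_{h0}$ complete the proof. ∎
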